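# Can One Site Show What a Brain Lacks? How Nonlinear Neurons Remove the Resolution Limit of Reverse Predictivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse predictivity asks how well brain activity predicts the units of a model. Recent work found that a low score cannot establish that a unit is absent, and that the score has a resolution limit set by the number of recorded sites. We show that this limit can be removed without adding sites. We use the Gaussian setting in which the limit was derived, where a site mixes many neurons with unknown random weights. For broad classes of nonlinear neurons, the responses of one noisy site to combined stimuli determine how much of a unit the entire population expresses. A number of presentations polynomial in $1/v$ separates the units that the population holds at intensity $v$ from those that it lacks. This number depends on neither the number of neurons nor the dimension of the stimuli. The result covers every population of threshold neurons under Gaussian stimuli, and populations with arbitrary tuning that obey probability summation. For linear-nonlinear neurons with a common drive, one site suffices exactly when the nonlinearity is not a polynomial. We also find the rate at which stimuli replace sites. One site with order $N^2$ background stimuli predicts every unit nearly as well as $N$ sites do, and the exponent two is optimal.

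## 1 Introduction

Reverse predictivity was introduced to find the parts of a model that have no counterpart in the brain (Muzellec & Kar, 2026). Zhang, Zeng and Sheng (2026) asked whether a recording can deliver such a list and met two obstacles. A rare class of sites can always escape the recording. And even with Gaussian sites, the reverse score sees only what lies above a resolution limit, which is at least $\sigma^2/N$ for $N$ sites with noise variance $\sigma^2$. They concluded that the question calls for more sites or for a causal experiment.

A site that pools neurons gives one random projection of the population. However, a background stimulus changes the gain of each nonlinear neuron by a different amount, so the same site gives another projection under each background. These projections share one set of weights, the weights have both signs, and there may be far more neurons than presentations. The question is whether the projections nevertheless reach everything that the population holds.

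Our first result is that they do (Theorem 3.3). A ridge regression on the pairwise interactions measured at one site attains any prescribed resolution. It gives a list of absent units with controlled errors of both kinds. With a second site, the control of false claims of absence needs no assumption on how neurons combine stimuli (Proposition 3.5).

Our second result is the exchange rate. One site with $B$ backgrounds is worth order $\sqrt B$ sites, and in the worst case no more (Theorem 3.6).

Our third result says which populations allow this (Section 4). Nonlinearity is essential. For linear or polynomial neurons, no fixed number of sites suffices, however long the recording.

## 2 Related Work

**A small number of sites.** Kang et al. (2025) and Xiong et al. (2026) study how the sampling of neurons affects measures of similarity. Kong and Valiant (2018) estimate explained variance from fewer samples than dimensions. In these approaches, finer resolution requires more independent draws from the population. Here there is one draw.

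**Repetition suppression.** Using the interaction of two stimuli to look inside a voxel is the idea of fMRI adaptation (Grill-Spector & Malach, 2001). The closest work in aim is that of Rigotti and Fusi (2016), who read suppression as an overlap between population responses and use it to estimate dimensionality. With signed weights the measured matrix is no longer a matrix of overlaps. It has mean zero and is in general indefinite. We show that it still determines the span of the population in a stable way.

**Recovering hidden neurons.** One output can identify a finite network (Sussmann, 1992; Fefferman, 1994), and one snapshot can identify a sum of exponentials through its Hankel matrix (Liao & Fannjiang, 2016). Chen et al. (2021) learn a rectifier network with a number of queries polynomial in its width and dimension. We recover no individual neuron, which allows bounds free of width, dimension and separation between neurons.

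**Tools.** Lemma A.1 is a form of spectral averaging from the theory of disordered systems (Wegner, 1981; Combes & Hislop, 1994), proved with the Cauchy average of Lloyd (1969). Aizenman et al. (2017) give related bounds for Gaussian perturbations. We also use universal approximation (Leshno et al., 1993), Fourier and spherical expansions of networks followed by sampling (Barron, 1993; Bach, 2017), and length-squared sampling (Frieze et al., 2004).

## 3 What One Site Can Show

### 3.1 Setting

Stimuli are drawn from a distribution on a set $S$, and $\langle g,h\rangle=\mathbb E[g(s)h(s)]$. The experimenter may present any display from a larger set $X\supseteq S$. A population consists of $P$ neurons with tunings $h_j:X\to\mathbb R$, where $|h_j|\le1$ on $S$. A site has the signal

$$r=P^{-1/2}\sum_{j=1}^Pa_jh_j ,$$

with unknown independent standard normal weights $a_j$. Different sites have independent weights. Each presentation adds independent Gaussian noise of variance $\sigma^2>0$. On $S$ the site is Gaussian with covariance $T=P^{-1}\sum_jh_j\otimes h_j$, as in Proposition 3.6(b) of Zhang et al. (2026). We do not center functions, which does not affect the bound that we quote from them.

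**Definition 3.1 (Shares and intensity).** A unit is a function $f$ with $\|f\|=1$. Its expressible share $\rho(f)$ is the squared norm of its projection onto the span of the $h_j$. Its share at resolution $\kappa$ is $\rho_\kappa(f)=\langle f,T(T+\kappa)^{-1}f\rangle$. Write $p_\theta=P^{-1/2}\sum_j\theta_jh_j$. The population holds $f$ at intensity $v$ if $f=p_\theta$ for some $\theta$ with $|\theta|^2\le1/v$.

The share $\rho_\kappa$ increases to $\rho$ as $\kappa\to0$, and

$$1-\rho_\kappa(f)=\min_\theta\big(\|f-p_\theta\|^2+\kappa|\theta|^2\big).\tag{1}$$

Let $R_N(f)$ be the reverse score, the largest share of $f$ explained by a linear readout of $N$ noisy sites. Proposition 3.6(a) of Zhang et al. (2026) states that

$$\mathbb ER_N(f)\le\rho_{\sigma^2/N}(f).\tag{2}$$

**Definition 3.2 (Probe).** A probe of length $L$ assigns to each pair $s,s'\in S$ displays $x_1,\dots,x_L$ and coefficients with $\sum_lc_l^2\le3$. It may use a random seed, drawn once and independently of everything else. Running it returns $Y(s,s')=\sum_lc_ly_l$, where $y_l$ is the response to $x_l$. The probe is *definite with error $\delta$* if every neuron satisfies

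$$\sum_lc_lh_j(x_l)=\chi_jK_j(s,s')+\Delta_j(s,s'),$$

where

- $\chi_j=\pm1$ depends only on the seed;
- $K_j$ is a fixed symmetric kernel with $|K_j|\le1$, and $K_j(s,s')-h_j(s)h_j(s')$ is positive semidefinite;
- $\mathbb E\Delta_j(s,s')^2\le\delta^2$ over the seed and independent stimuli $s,s'$.

It is *exact* if it has no seed and all $\Delta_j$ vanish. It is *multiplicative* if $K_j=h_j\otimes h_j/G_j$ for positive constants with $\sup_S|h_j|\le G_j\le1$.

The simplest probe presents $s$, then $s'$, then both together, with coefficients $1,1,-1$. The experimenter does not need to know the $K_j$.

Let $\rho^+_\lambda$ be defined like $\rho_\lambda$, with the operator $T^+=P^{-1}\sum_jK_j^2$ in place of $T$. A multiplicative probe has $T^+\preceq T$, and therefore

$$\rho^+_\lambda(f)\le\rho_\lambda(f)\le\rho(f).\tag{3}$$

### 3.2 Absence Can Be Shown

Draw $m$ independent stimuli and run the probe once on each pair, recording from one site. Let $H$ be the symmetric matrix with zero diagonal and entries $H_{il}=Y(s_i,s_l)/m$ for $i<l$. Write $\langle x,y\rangle_m=m^{-1}\sum_ix_iy_i$, and identify a function with its values on the sample. The *pair score* of a unit is

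$$\hat R(f)=1-\min_{x\in\mathbb R^m}\big(\|f-Hx\|_m^2+\eta^2\|x\|_m^2\big).$$

One matrix serves all units of all models.

**Theorem 3.3 (One site reaches every resolution).** Let $0<\kappa\le1$ and $0<\varepsilon\le1/2$, and set

$$\eta=\varepsilon^2\kappa,\qquad\lambda=\varepsilon\eta^2,\qquad m=\big\lceil(1+\sigma^2)\,\varepsilon^{-3}\eta^{-2}\big\rceil .$$

Let the probe be definite with error at most $\varepsilon\eta$. Then every unit with $|f|\le\kappa^{-1/2}$ satisfies

$$\mathbb E\big(\rho_\kappa(f)-\hat R(f)\big)_+\le10\varepsilon,\qquad\mathbb E\big(\hat R(f)-\rho_\lambda^+(f)\big)_+\le10\varepsilon .$$

The expectations include the weights of the site. For a multiplicative probe, the pair score thus lies between $\rho_\kappa(f)$ and $\rho(f)$ up to a small error. If multiplicative probes of every error exist, then $\hat R(f)\to\rho(f)$ in mean for every bounded unit as $\varepsilon,\kappa\to0$. One site then identifies the expressible share.

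**Corollary 3.4 (A list of absent units).** Let $v,\zeta\in(0,1]$, take $\kappa=\varepsilon v$ in Theorem 3.3, and consider units with $|f|\le v^{-1/2}$. List a unit when $\hat R(f)<1-\zeta/2$.

(i) A unit held at intensity $v$ is listed with probability at most $22\varepsilon/\zeta$.

(ii) A unit with $\rho^+_\lambda(f)\le1-\zeta$ is missed with probability at most $20\varepsilon/\zeta$. For a multiplicative probe this includes every unit of which the population lacks a share $\zeta$.

For fixed $\varepsilon$ and $\sigma$ the list costs $O(Lv^{-4})$ presentations. The bound on $|f|$ is automatic for a unit held at intensity $v$. Some intensity must be specified, because no finite recording detects an arbitrarily weak neuron. The length of the recording now sets how low it can be.

The assumption on the probe could be wrong, and a second site protects against this. Compute $g=\eta^2(H^2+\eta^2)^{-1}f$ from the first site. Let $y'$ hold the responses of a second site to $s_1,\dots,s_m$, and list $f$ when

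$$|\langle g,y'\rangle_m|<\alpha\sqrt v\,\langle g,f\rangle_m .\tag{4}$$

**Proposition 3.5 (Validity without a model of interactions).** Let $\alpha,v,\zeta\in(0,1]$.

(i) For every population and every probe, rule (4) lists a unit held at intensity $v$ with probability at most $\alpha$.

(ii) Under the conditions of Theorem 3.3 with $\kappa=v^2$, it misses a unit with $|f|\le v^{-1/2}$ and $\rho_\lambda^+(f)\le1-\zeta$ with probability at most $120\varepsilon/(\alpha\zeta)^2$.

### 3.3 What a Background Is Worth

Let $R^{[B]}(f)$ be the largest share of $f$ explained by a linear readout of $Y(s,z_1),\dots,Y(s,z_B)$ at one site, over all choices of backgrounds $z_k\in S$. Like $R_N(f)$, it refers to the best readout for the recorded site and to new stimuli $s$.

**Theorem 3.6 (Exchange rate).**

(a) For every exact definite probe, every unit and all $N$ and $B$,

$$1-\mathbb ER^{[B]}(f)\le\Big(1+\frac{10\sqrt{2+3\sigma^2}}{\sigma^2}\,\frac N{\sqrt B}\Big)\big(1-\mathbb ER_N(f)\big).$$

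(b) There is $c>0$, depending only on $\sigma$, such that for every large $N$ some population with an exact multiplicative probe and some unit satisfy

$$\mathbb ER_N(f)\ge0.9\qquad\text{and}\qquad\mathbb ER^{[B]}(f)\le0.1\ \text{ for all }B\le cN^2 .$$

## 4 Which Populations Have a Probe

### 4.1 Arbitrary Tuning

Write $s\oplus s'$ for the display that contains both stimuli.

**Proposition 4.1 (Rules for pairs).** Let the tunings $h_j:S\to[0,1]$ be arbitrary, and let each neuron follow one of these rules.

(a) Probability summation: $1-h(s\oplus s')=(1-h(s))(1-h(s'))$.

(b) Maximum: $h(s\oplus s')=\max(h(s),h(s'))$.

(c) Saturating summation: $h=u/(u+c)$, where $c>0$, $u\ge0$ and $u(s\oplus s')=u(s)+u(s')$.

Then the three displays $s,s',s\oplus s'$ form an exact definite probe. It is multiplicative if all neurons follow (a). In general, $\rho^+_\lambda(f)$ is at most the share of $f$ in the closed span of all bounded functions of single neurons.

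The rules may be unknown and may differ between neurons. Rule (b) is the pooling operation of Riesenhuber and Poggio (1999). Under (b) and (c) the guarantee of detection is narrower than under (a). It still covers every unit that no readout of the population, linear or not, explains beyond a share $1-\zeta$.

### 4.2 Threshold Neurons

**Theorem 4.2 (Threshold populations).** Let the stimuli be standard Gaussian in $\mathbb R^d$. For every $\delta\in(0,1)$ there is one probe of length $O(\delta^{-18})$ that is multiplicative with error $\delta$ for every population

$$h_j(x)=\operatorname{sign}(w_j\cdot x+b_j),\qquad w_j\ne0 .$$

The implied constant is absolute.

Nothing is assumed about the number, thresholds or arrangement of the neurons. Every display lies in the plane through $s$, $s'$ and one further random stimulus.

### 4.3 Linear-Nonlinear Neurons

Let $\phi$ be a known nonconstant continuous function, scaled so that $|\phi|\le1$ on $[-1,1]$. A *$\phi$-population* has tunings $h_j(x)=G_j\phi(w_j\cdot x)$ on $\mathbb R^d$, with gains $G_j\in[0,1]$ and $|w_j\cdot s|\le1$ on $S$. It also has a common drive, that is, a known direction $e$ with $w_j\cdot e=1$ for all $j$.

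**Theorem 4.3 (One site suffices exactly for nonpolynomial neurons).**

(i) If $\phi$ is not a polynomial, then for every $\delta>0$ there is one probe that is multiplicative with error $\delta$ for all $\phi$-populations. Its length depends only on $\phi$ and $\delta$.

(ii) The length is $O_\phi(\delta^{-18})$ if $\phi''$ is a nonzero signed measure $\mu$ with $\int e^{c|x|}\,d|\mu|<\infty$ for some $c>0$. This covers the rectifier, softplus, the logistic function and tanh. For the rectifier it also holds with individual thresholds, that is, with drives $w_j\cdot x+b_j$ bounded by one on $S$.

(iii) If $\phi$ is a polynomial, then for every $n$ and $\alpha>0$ there are a stimulus distribution, a unit $f$ and an intensity $v>0$ with the following property. Let a test see the noise-free signals of $n$ sites on all displays, and let it list $f$ with probability at most $\alpha$ under every $\phi$-population that holds $f$ at intensity $v$. Then it lists $f$ with probability at most $2\alpha$ under some $\phi$-population with $\rho(f)\le\alpha$.

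Part (iii) shows that Gaussian pooling alone does not make absence testable from a fixed number of sites.

## 5 Discussion

**What should be recorded.** A claim of absence can rest on the responses of two pooled sites, one of them measured on pairs of stimuli. Rule (4) then gives a stated intensity and a guaranteed error rate.

**Scope of application.** The results concern the neurons that a site pools. A neuron that reaches no recorded site stays invisible, in agreement with Theorem 3.4 of Zhang et al. (2026). The weights must remain fixed during the recording. Neurons that exactly average their responses to two objects, a rule that approximates some recordings in inferior temporal cortex (Zoccolan et al., 2005), reveal nothing new under the simplest probe.

**Rates.** The exponent in Theorem 3.6 is sharp. We do not know whether the exponent four in Corollary 3.4 is sharp, and we have not optimized the powers of $\varepsilon$ and $\delta$. The bounds are worst-case guarantees, far above the length of present experiments, and we report no data.

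## 6 Conclusion

For the nonlinear populations studied here, the number of sites does not limit what a recording can resolve. Combined stimuli turn one pooled site into many, at a cost independent of the size of the population. Such a recording can list the units of a model that the population lacks.

## A Proofs

### A.1 Setting

For a bounded self-adjoint operator $H$ and $\eta>0$, let $U_H(p)=\langle p,\eta^2(H^2+\eta^2)^{-1}p\rangle$. Completing squares gives

$$U_H(p)=\min_x\big(\|p-Hx\|^2+\eta^2\|x\|^2\big)=\max_g\big(2\langle p,g\rangle-\|g\|^2-\eta^{-2}\|Hg\|^2\big).\tag{5}$$

The function $\sqrt{U_H}$ is a seminorm bounded by the norm.

**Lemma A.1 (Spectral averaging).** Let $A$ and $K\succeq0$ be bounded self-adjoint operators, and let $\xi$ be standard normal. If $\langle p,x\rangle^2\le c\,\langle x,Kx\rangle$ for all $x$, then

$$\mathbb E\big[(1+\xi^2)\,U_{A+\xi K}(p)\big]\le5\eta c .$$

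*Proof.* Complexify the space. For $\operatorname{Im}z\le0$, the operator $A+zK-i\eta$ has imaginary part at most $-\eta$, so it has an inverse of norm at most $1/\eta$. Hence $F(z)=\langle p,(A+zK-i\eta)^{-1}p\rangle$ is bounded and holomorphic in the lower half-plane and continuous up to the real line. For real $t$ we have $\eta\operatorname{Im}F(t)=U_{A+tK}(p)$. Poisson's formula gives

$$\int U_{A+tK}(p)\,\frac{dt}{\pi(1+t^2)}=\eta\operatorname{Im}F(-i).$$

With $D=K+\eta$ and $\tilde A=D^{-1/2}AD^{-1/2}$,

$$\operatorname{Im}(A-iD)^{-1}=D^{-1/2}(\tilde A^2+1)^{-1}D^{-1/2}\preceq D^{-1}.$$

The hypothesis with $x=D^{-1}p$ gives $\langle p,D^{-1}p\rangle\le c$, so the integral is at most $\eta c$. Finally, $(1+t^2)$ times the normal density is at most five times the Cauchy density, because $\sqrt{\pi/2}\,(1+t^2)^2e^{-t^2/2}\le16\sqrt{\pi/2}\,e^{-3/2}<5$. ∎

The variables $\tilde a_j=\chi_ja_j$ are independent standard normal and independent of the seed. Put

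$$\xi=P^{-1/2}\sum_j\tilde a_j,\qquad\bar K=P^{-1}\sum_jK_j .$$

The variable $\xi$ is standard normal and independent of the vector $(\tilde a_j-\xi/\sqrt P)_j$. Therefore

$$P^{-1/2}\sum_j\tilde a_jK_j=\xi\bar K+(\text{a kernel independent of }\xi).\tag{6}$$

Since $\bar K\succeq T$, this one Gaussian variable acts on every direction that the population holds.

### A.2 Proof of Theorem 3.3 and Corollary 3.4

Write $U=U_H$ on $(\mathbb R^m,\langle\cdot,\cdot\rangle_m)$, so that $\hat R(f)=1-U(f)$. Let $K_m$ be the matrix with entries $\bar K(s_i,s_l)/m$, and define $T_m$ likewise from the kernel of $T$. Then $T_m\preceq K_m$.

**Averaging.** As in (6), $H=A+\xi K_m+\xi E$, where $\xi$ is independent of $(A,E)$ and the sample. The symmetric matrix $E$ has entries $(mP)^{-1}\sum_j\chi_j\Delta_j(s_i,s_l)$ for $i<l$, and its diagonal is that of $-K_m$. Bounding the off-diagonal part by its Frobenius norm gives

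$$\mathbb E\|E\|_{\rm op}^2\le(\delta+1/m)^2\le\eta^2 .$$

For a vector $p$, let $V=U_{A+\xi K_m}(p)$ and let $x$ be its minimizer in (5), so that $\eta\|x\|_m\le\sqrt V$. Using the same $x$ for $H$ gives

$$U(p)\le V\big(1+|\xi|\,\|E\|_{\rm op}/\eta\big)^2\le V(1+\xi^2)\big(1+\|E\|_{\rm op}^2/\eta^2\big).$$

Suppose that $p$ depends only on the sample and that $\langle p,x\rangle_m^2\le c\langle x,T_mx\rangle_m$ for all $x$. Lemma A.1 then yields

$$\mathbb E_\xi U(p)\le\eta c\,J,\qquad\text{where }J=5\big(1+\|E\|^2_{\rm op}/\eta^2\big)\text{ and }\mathbb EJ\le10.\tag{7}$$

**The score is not too low.** Let $\theta$ attain (1), and put $p=p_\theta$ and $q=f-p$. Then $\|q\|^2+\kappa|\theta|^2=1-\rho_\kappa(f)\le1$. By Cauchy–Schwarz, $|p|\le|\theta|\le\kappa^{-1/2}$ on $S$, and $p$ satisfies the hypothesis of (7) with $c=|\theta|^2$. Thus $\mathbb EU(p)\le10\varepsilon^2\kappa|\theta|^2$. From $\sqrt{U(f)}\le\|q\|_m+\sqrt{U(p)}$ we get

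$$\rho_\kappa(f)-\hat R(f)\le\big|\|q\|_m^2-\|q\|^2\big|+2\|q\|_m\sqrt{U(p)}+U(p).$$

The first term has mean at most $2/\sqrt{\kappa m}\le\varepsilon$, because $|q|\le2\kappa^{-1/2}$. The second has mean at most $2\sqrt{10}\,\varepsilon\|q\|\sqrt\kappa|\theta|\le\sqrt{10}\,\varepsilon$. The third has mean at most $5\varepsilon$. The sum is below $10\varepsilon$.

**The score is not too high.** Let $g_0=\lambda(T^++\lambda)^{-1}f$. The spectral theorem gives

$$\|g_0\|^2\le\langle f,g_0\rangle=1-\rho^+_\lambda(f)\le1,\qquad P^{-1}\sum_j\|K_jg_0\|^2\le\lambda/4 .$$

Put $\Lambda=\lambda^{-1/2}$ and $g=g_0\mathbf 1\{|g_0|\le\Lambda\}$. Then $\mathbb E|g-g_0|\le1/\Lambda$. The parameters satisfy $2\kappa^{-1/2}\le\varepsilon\Lambda$ and $\Lambda^2/m\le\varepsilon^2$.

The function $Z=2fg-g^2$ has mean at least $1-\rho_\lambda^+(f)-\varepsilon$. Since $|Z|\le2\Lambda|g|$, its sample mean deviates from its mean by at most $2\varepsilon$ in expectation. By the maximum in (5), it remains to show that $\mathbb E\|Hg\|_m^2\le7\lambda=7\varepsilon\eta^2$.

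Fix $i$, and write $\Delta_{j,il}$ for the error of neuron $j$ on the pair $\{i,l\}$. Averaging over weights and noise gives

$$\mathbb E(Hg)_i^2\le\frac{3\sigma^2}m+\frac2P\sum_j\mathbb E\Big(\frac1m\sum_{l\ne i}K_j(s_i,s_l)g(s_l)\Big)^2+\frac2P\sum_j\mathbb E\Big(\frac1m\sum_{l\ne i}\Delta_{j,il}\,g(s_l)\Big)^2 .$$

The noise term is at most $3\lambda/4$.

Given $s_i$, the sum with $K_j$ has independent terms. Its variance is at most $1/m\le\lambda/4$, and its mean is at most $|K_jg_0(s_i)|+1/\Lambda$ in absolute value. Averaged over $j$, its second moment is at most $\lambda/4+(3/2)^2\lambda=5\lambda/2$.

The square of the sum with $\Delta$ is at most $m^{-2}\sum_{l,l'\ne i}\Delta_{j,il}^2\,g(s_{l'})^2$. Terms with $l'\ne l$ have mean at most $\delta^2$ by independence, and the others have mean at most $\delta^2\Lambda^2$. The total is at most $\delta^2(1+\varepsilon^2)\le5\lambda/8$.

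Together these give $(3/4+5+5/4)\lambda=7\lambda$. ∎

**Corollary 3.4.** For a unit held at intensity $v$, equation (1) gives $1-\rho_\kappa(f)\le\varepsilon$. The nonnegative variable $1-\hat R(f)$ therefore has mean at most $11\varepsilon$. A unit in part (ii) is missed only if $\hat R(f)-\rho^+_\lambda(f)\ge\zeta/2$. Markov's inequality gives both claims. ∎

### A.3 Proof of Proposition 3.5

Given the sample and the data of the first site, $W=\langle g,y'\rangle_m$ is centered Gaussian with variance $\langle g,T_mg\rangle_m+\sigma^2\|g\|_m^2/m$.

**Part (i).** If $f=p_\theta$ with $|\theta|^2\le1/v$, then $v\langle g,f\rangle_m^2\le\langle g,T_mg\rangle_m$. Rule (4) requires $|W|$ to be below $\alpha$ standard deviations, which has probability at most $\alpha$.

**Part (ii).** Here $\sqrt\eta=\varepsilon v$. Let $(t_k,\psi_k)$ be the eigenpairs of $T_m$. Its trace is at most one, so at most $\eta^{-1/2}$ eigenvalues exceed $\sqrt\eta$. We have $\|g\|_m\le\|f\|_m$ and $\langle g,\psi_k\rangle_m^2\le\|f\|_m^2U(\psi_k)$. The conditional variance of $W$ is therefore at most

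$$\|f\|_m^2\Big(\sqrt\eta+\frac{\sigma^2}m+\sum_{t_k>\sqrt\eta}t_kU(\psi_k)\Big).$$

By (7) with $c=1/t_k$, the bracket has mean at most $12\varepsilon v$.

The event $\|f\|_m^2>2$ has probability at most $1/(vm)\le\varepsilon$. The probability that $\|f\|_m^2\le2$ and $|W|\ge\alpha\sqrt v\,\zeta/2$ is at most $96\varepsilon/(\alpha\zeta)^2$. By Theorem 3.3, $\langle g,f\rangle_m=U(f)\le\zeta/2$ has probability at most $20\varepsilon/\zeta$. Outside these three events the unit is listed. ∎

### A.4 Proof of Theorem 3.6

**Part (a).** Now let $H$ be the integral operator with kernel $P^{-1/2}\sum_j\tilde a_jK_j$. By (6), $H=A+\xi\bar K$, where $\|\bar K\|_{\rm HS}\le1$ and $\mathbb E\|A\|_{\rm HS}^2\le1$. Set $\eta^2=(2+3\sigma^2)/B$ and $\kappa=\sigma^2/N$. Take $\theta,p,q$ as in A.2, and let $x$ attain the minimum for $U_H(p)$.

Put $n(z)=\|H(\cdot,z)\|^2+3\sigma^2$ and $\nu=\mathbb E_zn(z)=\|H\|_{\rm HS}^2+3\sigma^2$. Draw the backgrounds independently with density $n/\nu$ relative to the stimulus distribution, and give $Y(s,z_k)$ the weight $\nu x(z_k)/(Bn(z_k))$. The prediction has mean $Hx$. Its total variance from backgrounds and noise is at most $\nu\|x\|^2/B$. Its mean squared error for $p$ is thus at most

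$$U_H(p)\Big(1+\frac\nu{2+3\sigma^2}\Big)\le(1+\xi^2)\,U_H(p)\Big(1+\frac{1+\|A\|_{\rm HS}^2+3\sigma^2}{2+3\sigma^2}\Big).$$

By Lemma A.1 this has mean at most $10\eta|\theta|^2$. The best backgrounds and weights do at least as well, so the inequalities of Minkowski and Cauchy–Schwarz give

$$1-\mathbb ER^{[B]}(f)\le\big(\|q\|+\sqrt{10\eta}\,|\theta|\big)^2\le(1+10\eta/\kappa)\big(1-\rho_\kappa(f)\big).$$

Inequality (2) completes the proof.

**Part (b).** Let $s$ be uniform on $\{\pm1\}^{20}$ and let $f(s)=s_1$. Take the 40 neurons $\frac12\pm\tau s_i$, with probability summation and the probe of Proposition 4.1. Choose $\tau^2=200(3+\sigma^2)/N$, which is at most $1/4$ for large $N$. Then $Tf=vf$ with $v=\tau^2/20$.

For $N$ sites, give site $k$ the weight $\langle f,r_k\rangle/(Nv)$. Averaged over sites, the prediction equals $f$. Its mean squared error is at most

$$\frac{\mathbb E\big[\langle f,r\rangle^2(\|r\|^2+\sigma^2)\big]}{Nv^2}\le\frac{3+\sigma^2}{Nv}=0.1 .$$

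For one site, let $u_i$ and $t_i$ be the difference and the sum of the two weights with index $i$, divided by $\sqrt2$. These are independent standard normal. As a function of $s$, the mean of $Y(s,z)$ lies in the span of $1$ and $u\cdot s$, apart from the term $\tau^2\sum_it_iz_is_i/\sqrt{20}$. That term has norm $b=\tau^2|t|/\sqrt{20}$ for every $z$.

Let $g$ be the part of $f$ orthogonal to this span, so that $\|g\|^2=1-u_1^2/|u|^2$. A readout with weights $w$ has error at least

$$\big(\|g\|-b\sqrt B\,|w|\big)_+^2+\sigma^2|w|^2\ge\frac{\|g\|^2}{1+Bb^2/\sigma^2}\ge\|g\|^2-\frac{Bb^2}{\sigma^2}.$$

Hence $\mathbb ER^{[B]}(f)\le1/20+B\tau^4/\sigma^2$, which is at most $0.1$ for $B\le cN^2$. ∎

### A.5 Proof of Proposition 4.1

In each case there are functions $g_t:S\to[0,1]$ and a random index $t$ such that

$$h(s)=\mathbb E_tg_t(s),\qquad h(s)+h(s')-h(s\oplus s')=\mathbb E_t\,g_t(s)g_t(s').$$

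For (a) take $g_t=h$. For (b) take $g_t=\mathbf 1\{h>t\}$ with $t$ uniform on $[0,1]$. For (c) take $g_t=1-e^{-tu}$ with $t$ exponential of rate $c$.

The kernel $K=\mathbb E_t\,g_t\otimes g_t$ is bounded by one, and $K-h\otimes h$ is a covariance kernel. Every $g_t$ is a function of $h$. The range of $T^+$ therefore lies in the closed span of bounded functions of single neurons. ∎

### A.6 Proof of Theorem 4.2

Let $0<\tau\le1/4$. Apply Jackson's theorem to $x/\tau$ clipped to $[-1,1]$, take the odd part and rescale. This gives an odd polynomial $Q$ of degree $O(\tau^{-2})$ with $|Q|\le1$ on $[-1,1]$ and $|Q(x)-\operatorname{sign}x|\le\tau$ for $\tau\le|x|\le1$. On the unit sphere of $\mathbb R^3$, the function $F(t)=Q(t_1)Q(t_2)Q(t_3)$ is a sum of spherical harmonics of odd degrees $O(\tau^{-2})$.

Let $\omega$ be uniform on the sphere and let $\Phi$ be a harmonic of odd degree $l$. With the Legendre polynomials $P_l$, the Funk–Hecke formula gives

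$$\mathbb E_\omega[\operatorname{sign}(\omega\cdot t)\Phi(\omega)]=\Phi(t)\int_0^1P_l(x)\,dx=\frac{P_{l-1}(0)}{l+1}\,\Phi(t).$$

Since $|P_{l-1}(0)|\ge1/l$, there is a function $k$ with $\|k\|_1\le\|k\|_2=O(\tau^{-4})$ and

$$F(t/|t|)=\mathbb E_\omega[k(\omega)\operatorname{sign}(\omega\cdot t)]\qquad(t\ne0).$$

The seed consists of a stimulus $z$ and $L$ independent points $\omega$ with density $|k|/\|k\|_1$. For each point, present

$$x_\omega=\frac{\omega_1s+\omega_2s'+\omega_3z}{\omega_1+\omega_2+\omega_3}$$

with coefficient $\operatorname{sign}(k(\omega))\operatorname{sign}(\omega_1+\omega_2+\omega_3)\|k\|_1/L$.

Fix a neuron, scaled so that $|w|=1$, and let $t$ hold its drives on $s,s',z$. Then $\operatorname{sign}(\omega_1+\omega_2+\omega_3)h(x_\omega)=\operatorname{sign}(\omega\cdot t)$. Its response to the probe therefore equals $F(t/|t|)$ up to a mean squared error of $\|k\|_1^2/L$.

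Moreover, $F(t/|t|)$ is within $3\tau$ of $h(z)h(s)h(s')$ unless $|t_i|<\tau|t|$ for some $i$. Let $D=|(t_2-t_1,t_3-t_1)|$. Since $|t|\le\sqrt3|t_1|+D$, the event $|t_1|<\tau|t|$ implies $|t_1|<2\tau D$. Given the two differences, $t_1$ is Gaussian with variance $1/3$, so its density is below one. The event thus has probability at most $4\tau\,\mathbb ED\le8\tau$, whatever the threshold.

The probe is therefore multiplicative with $\chi_j=h_j(z)$, $G_j=1$ and $\mathbb E\Delta_j^2=O(\tau+\tau^{-8}/L)$. Take $\tau$ a small multiple of $\delta^2$ and $L$ a large multiple of $\tau^{-9}$. This also makes $\sum_lc_l^2=\|k\|_1^2/L\le3$. ∎

### A.7 Proof of Theorem 4.3

A neuron with drives $u,u'$ on $s,s'$ has drive $\beta u+\beta'u'+\gamma$ on the display $\beta s+\beta's'+\gamma e$. For (i) and (ii) it suffices to approximate $\phi(u)\phi(u')$ on $[-1,1]^2$ by sums $\sum_lc_l\phi(\beta_lu+\beta'_lu'+\gamma_l)$, because $G_j\phi(u)\phi(u')=h_j(s)h_j(s')/G_j$. Neurons of gain zero satisfy Definition 3.2 trivially.

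**Part (i).** For continuous nonpolynomial $\phi$, such sums are uniformly dense in $C([-1,1]^2)$ (Leshno et al., 1993). Repeating each display and dividing its coefficient among the repeats makes $\sum_lc_l^2\le3$.

**Part (ii).** The idea is to extract from $\phi$ the highest frequency that it contains in appreciable amount, and to obtain all lower frequencies by scaling the stimuli. Constants may depend on $\phi$. Let $t>0$ be small and put

$$\hat\mu(\omega)=\int e^{-i\omega x}d\mu(x),\qquad\Omega=\max\{\omega\in[0,1/t]:|\hat\mu(\omega)|\ge t\}.$$

Since $\mu\ne0$, for small $t$ the maximum exists and $\Omega\ge t$.

*The product needs no frequency above $\Omega$.* On $[-1,1]$, the difference between $\phi$ and its linear interpolant at $\pm1$ is the integral of the Dirichlet Green function against $\mu$. By Fourier inversion of that Green function, the difference equals

$$\frac1{2\pi}\int\hat\mu(\omega)\,\frac{\cos\omega+iu\sin\omega-e^{i\omega u}}{\omega^2}\,d\omega .$$

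The fraction has modulus at most $\min(1,2/\omega^2)$. Restricting the integral to $t\le|\omega|\le\Omega$ therefore changes it by $O(t)$. Up to that error, $\phi$ is a combination of $1$, $u$ and the $e^{i\omega u}$ with total weight $O(1/t)$. Replace $u$ by $\sin(tu)/t$, at a further error $O(t)$. Multiplying two such expansions gives

$$\phi(u)\phi(u')=\int_{[-1,1]^2}e^{i\Omega(\beta u+\beta'u')}\,d\nu(\beta,\beta')+O(t),\qquad\|\nu\|=O(t^{-4}).$$

*The frequency $\Omega$ can be extracted.* Let $\ell=(6/c)\log(1/t)$. Let $W$ be a smooth cutoff with values in $[0,1]$ that equals one on $[-\ell,\ell]$, vanishes outside $[-\ell-1,\ell+1]$, and has its first two derivatives bounded by a constant. Put $k(\gamma)=e^{-i\Omega\gamma}W(\gamma)$. For $|y|\le2$, integration by parts gives

$$\int\phi(y+\gamma)k''(\gamma)\,d\gamma=\int k(x-y)\,d\mu(x)=e^{i\Omega y}\hat\mu(\Omega)+O(t^6),$$

and $\|k''\|_1=O(t^{-2}\ell)$. Divide by $\hat\mu(\Omega)$, substitute into the previous formula and take real parts. This yields a signed measure $M$ with

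$$\phi(u)\phi(u')=\int\phi(\beta u+\beta'u'+\gamma)\,dM+O(t),\qquad\|M\|=O(t^{-7}\ell).$$

*Sampling.* The integrand is $O(\ell)$ because $\phi$ is Lipschitz. Draw $L=\lceil t^{-18}\rceil$ points from $|M|/\|M\|$ and give them coefficients $\pm\|M\|/L$ according to the sign of $M$. The root mean squared error is $O(t)$ at every $(u,u')$, and $\sum_lc_l^2=O(t^2/\ell^2)$. Take $t$ a small multiple of $\delta$.

*Individual thresholds.* Let $\phi(y)=y_+$ and $y=\beta u+\beta'u'+\gamma$. An arbitrarily small perturbation ensures $\beta+\beta'\ne0$. If $\beta+\beta'>0$, then $y_+$ is $\beta+\beta'$ times the rectified drive on the display $(\beta s+\beta's'+\gamma e)/(\beta+\beta')$. Otherwise take an upper bound $C=O(\ell)$ on $y$ and use

$$y_+=(-y)_+-(C-y)_++C(u+2)_+-C(u+1)_+ .$$

All four terms are of the first kind, and $\sum_lc_l^2$ remains $O(t^2)$.

**Part (iii).** Let the stimuli be uniform on the ball of radius $1/2$ in $\mathbb R^{n+1}$, and let $e$ be the last coordinate vector. For $w$ in the open unit ball of $\mathbb R^n$, put $h(w)=\phi((w,1)\cdot x)$. These polynomials in $x$ span a space $V$ of finite dimension $D$. The leading parts that belong to $n+1$ independent vectors $(w,1)$ are independent, so $D\ge n+1$. It suffices to prove the claim for $D-1$ sites.

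*A generic hyperplane.* We claim that there is $\vartheta_0=(w_1,\dots,w_{D-1})$ such that the $h(w_i)$ span a hyperplane of $V$ and, for each $i$, some partial derivative $\partial_lh(w_i)$ lies outside it. For a given $i$ this is the nonvanishing of the polynomial

$$\sum_l\det\big(h(w_1),\dots,h(w_{D-1}),\partial_lh(w_i)\big)^2 .$$

Fix $D-2$ independent tunings in the other positions, and let $\bar h$ be the image of $h$ in the two-dimensional quotient. If every $\det(\bar h,\partial_l\bar h)$ vanished identically, the direction of $\bar h$ would be constant on an open set. Being polynomial, $\bar h$ would then lie on one line, although it spans the quotient. So each of these polynomials is nonzero, and their product is nonzero at some $\vartheta_0$.

*A smooth law for the data.* Let $f\in V$ be a unit normal of this hyperplane. Draw $\vartheta$ uniformly from a neighborhood of $\vartheta_0$ on which $\rho(f)\le\alpha$. The signals of $D-1$ sites form a polynomial map of $\vartheta$ and the weight matrix into $V^{D-1}$. Its derivative is onto at $\vartheta_0$ and the identity matrix, because the weights move each signal within the hyperplane and $w_i$ moves signal $i$ out of it. The derivative is therefore onto almost everywhere, and the signals have a density on $V^{D-1}$.

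*Two populations.* Add $D$ fixed neurons that span $V$, with a common gain $G$. For $G=0$ we still have $\rho(f)\le\alpha$. For $G>0$ the population holds $f$ at an intensity $v(G)>0$ that does not depend on $\vartheta$. The added neurons shift the signals by $G$ times an independent Gaussian vector. Translation is continuous in $L^1$, so for small $G$ the two laws of the signals are within $\alpha$ in total variation.

Take $v=v(G)$. The test lists $f$ with probability at most $\alpha$ at gain $G$, and hence with average probability at most $2\alpha$ at gain zero. Some $\vartheta$ does not exceed this average. ∎
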